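# How efficient can a learning equilibrium be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an *efficient learning equilibrium* (ELE), deviating from the prescribed learning algorithm stops paying after polynomially many rounds. We ask which polynomial is needed. The basic quantity is the amount by which a deviator can exceed its minimax payoff during $T$ rounds of punishment in an unknown $k\times k$ game. Known algorithms give $O(\min\{\sqrt{kT},k^2\})$. We prove that for all $T\ge k^3$ the optimum is $\Theta(\min\{k^{3/2}\sqrt{\ln T},\,k^2\})$, and that the bandit rate $\sqrt{kT}$ is optimal for $k\le T\le k^2$. We then show that, up to logarithmic factors, $\min\{k/\varepsilon^2,\,k^{3/2}/\varepsilon\}$ rounds are necessary and sufficient for learning algorithms to be in $\varepsilon$-equilibrium in all general-sum games. If the payoffs of a Nash equilibrium must also be attained, the answer is $\Theta(k^2/\varepsilon)$.

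*Keywords:* Learning equilibrium; Punishment; Repeated games; Nash regret; Bandit feedback; Lower bounds

## 1. Introduction

Brafman and Tennenholtz [8] proposed that the learning algorithms of self-interested agents should be best responses to each other, whichever game the agents turn out to be playing. They added two requirements of speed: a deviation should soon become unprofitable, and obedient agents should soon earn the payoffs of a Nash equilibrium. They showed that under perfect monitoring both requirements can be met in polynomial time. Their agents try all $k^2$ joint actions and then play an equilibrium. A deviator is punished by the R-max algorithm [7], which works even if much of the game is still unknown.

This construction suggests that deterrence costs as much as learning the whole game, since R-max may concede something at every entry of the matrix. But the punisher does not need the $k^2$ entries. It needs a minimax strategy, which consists of $k$ numbers. So how much must a deviator be allowed to get away with?

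There is a second known way to punish. An adversarial bandit algorithm concedes $O(\sqrt{kT})$ in $T$ rounds [3,18]. It makes no use of the fact that a payoff, once seen, is known forever, and its guarantee is no better than that of R-max once $T\ge k^3$. We show that there is a third regime between these two, and that it covers all horizons from $k^3$ to $e^k$. Our results are as follows.

1. *Punishment.* For $k^3\le T\le e^k$ the optimal punishment concedes $\Theta(k^{3/2}\sqrt{\ln T})$. At polynomial horizons in this range, this improves both known guarantees by a factor of order $\sqrt{k/\ln k}$. The guarantee of R-max is optimal only at exponential horizons.
2. *Incentives.* Learning algorithms can be in $\varepsilon$-equilibrium after $\min\{k/\varepsilon^2,k^{3/2}/\varepsilon\}$ rounds, and no sooner, up to logarithmic factors. For fixed $\varepsilon$, the players have by then seen a vanishing fraction of the game.
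3. *Payoffs.* Attaining the payoffs of a Nash equilibrium takes $\Theta(k^2/\varepsilon)$ rounds. Thus the two efficiency requirements of ELE have different prices.

Sections 2 and 3 give the definitions. Section 4 presents the punishment algorithm, and Section 5 proves the lower bounds. Sections 6 and 7 treat incentives and payoffs. Section 8 discusses earlier work and the logarithmic gaps that remain.

## 2. Basic notions

A *game* is a pair of matrices $u_1,u_2\in[0,1]^{k\times k}$, with $k\ge2$. Player 1 chooses a row and player 2 simultaneously chooses a column. We call a joint action a *cell*, and extend payoffs to mixed actions by taking expectations. The minimax values of the players are
$$v_1=\min_y\max_i u_1(i,y),\qquad v_2=\min_x\max_j u_2(x,j).$$
By the minimax theorem, $v_p$ is also the most that player $p$ can guarantee when it knows the game.

The game is played repeatedly under *perfect monitoring*, as in [8]. Initially the players know only $k$. After each round both see the cell that was played and its two payoffs. A *policy* maps histories to mixed actions. We write $U_p(\pi,\rho,t)$ for the expected average payoff of player $p$ over the first $t$ rounds under the profile $(\pi,\rho)$.

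A profile is an *$\varepsilon$-learning equilibrium from time $T$* if, for every game, every $t\ge T$ and all policies $\pi',\rho'$,
$$U_1(\pi',\rho,t)\le U_1(\pi,\rho,t)+\varepsilon,\qquad U_2(\pi,\rho',t)\le U_2(\pi,\rho,t)+\varepsilon .$$
Since the condition ranges over all pairs of a game and a deviation, the deviator in effect knows the game. The profile is an *$\varepsilon$-ELE from time $T$* if, in addition, for every game and every $t\ge T$ there is a Nash equilibrium of the one-shot game that pays each player $p$ at most $U_p(\pi,\rho,t)+\varepsilon$.

These are the conditions of [8] for a fixed $\varepsilon$, stated in expectation. Throughout, $T\ge2$, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 3. The cost of punishment: definition

Following [8], we call the punisher the *agent* and the deviator the *adversary*. The agent chooses rows, and the adversary's payoffs form an unknown matrix $L\in[0,1]^{k\times k}$ with value $v=\min_x\max_jL(x,j)$. In round $t$ the two use mixed actions $x_t,y_t$, the cell $(i_t,j_t)$ is drawn, and the agent observes that cell and $L_{i_tj_t}$. The *excess* at horizon $T$ is
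$$\mathbb E\sum_{t=1}^T\bigl(L_{i_tj_t}-v\bigr).$$
The *cost of punishment* $\mathrm{Pun}(k,T)$ is the infimum, over the agent's policies, of the supremum of the excess over all matrices and all policies of the adversary.

The adversary can keep any excess it has obtained by switching to its maximin strategy. Hence a policy's guarantee at horizon $T$ also holds at earlier horizons, and $\mathrm{Pun}$ is nondecreasing in $T$.

Besides the trivial bound $T$, two upper bounds are known.

*Bandit algorithms.* Against adaptively chosen loss vectors in $[0,1]^k$, the expected total loss of Tsallis-INF exceeds that of any fixed action by $O(\sqrt{kT})$, for every $T$ [18, Theorem 1]. Averaging the fixed action over a minimax strategy bounds the excess by $O(\sqrt{kT})$.

*R-max.* This algorithm fills the unseen entries with zeros and plays a minimax strategy of the resulting matrix. The seen entries of any column then contribute at most $v$ to the adversary's expected payoff. The excess in a round is therefore at most the probability of seeing a new entry, and the total excess is at most $k^2$.

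## 4. The cost of punishment: an algorithm

Define
$$\Phi(k,T)=\min\Bigl\{T,\ \sqrt{kT},\ \sqrt{k^3\ln T},\ k^2\Bigr\}.$$

**Theorem 1.** *There is a policy whose excess is $O(\Phi(k,T))$ at every horizon $T$.*

The algorithm searches among pairs $z=(x,w)$, which we read as promises that the mixed action $x$ holds the adversary to $w$. Let $I_{t,j}$ be the set of rows $i$ for which the cell $(i,j)$ has not been played before round $t$. The *slack* of a promise in column $j$ is
$$\sigma_{t,j}(z)=w-\sum_{i\notin I_{t,j}}x_iL_{ij}.$$
If the promise is true, then the unseen part of the column, $\sum_{i\in I_{t,j}}x_iL_{ij}$, is at most the slack. It is also at most $\sum_{i\in I_{t,j}}x_i$.

We charge each promise an estimate of the unseen part, and credit it with one of these two bounds. For the promise actually played, both the expected charge and the credit are at most the probability of seeing a new entry. The total size of the updates is therefore governed by $k^2$, however long play lasts. To keep the updates stable, we place a logarithmic barrier on the slacks as well as on the probabilities:
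$$\psi_t(z)=-\sum_i\ln x_i-\sum_j\ln\sigma_{t,j}(z).$$
We set $\psi_t(z)=\infty$ if some slack is not positive.

**The slack algorithm** (with parameters $T$, $\eta>0$ and $\beta\ge0$):

**Initialize:** Let $Z=\{(x,w):\ \sum_ix_i=1,\ x_i\ge 1/(kT)\text{ for all }i,\ 0\le w\le2\}$. Let $V_{0,i}=1$ for every row $i$.

**Repeat** for $t=1,\dots,T$:

*Compute and act.* Let $z_t=(x_t,w_t)$ minimize over $Z$ the convex function
$$F_t(z)=t\,w+\sum_{s<t}\ell_s(z)+\psi_t(z)/\eta .$$
Play $x_t$.

*Observe and update.* Let $\xi_t=1$ if the cell $(i_t,j_t)$ is new, and $\xi_t=0$ otherwise. Let $b_t$ be whichever of the two linear functions $\sigma_{t,j_t}(z)$ and $\sum_{i\in I_{t,j_t}}x_i$ is smaller at $z_t$. Put
$$g_t(z)=\xi_tL_{i_tj_t}\frac{x_{i_t}}{x_{t,i_t}}-b_t(z),\qquad V_{t,i}=V_{t-1,i}+\frac{\xi_t\mathbf 1\{i_t=i\}}{x_{t,i}^2},$$
$$\ell_t(z)=g_t(z)-\beta\sum_ix_i\Bigl(\sqrt{V_{t,i}}-\sqrt{V_{t-1,i}}\Bigr).$$

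For punishment we take $\beta=0$. A positive $\beta$ gives a guarantee for all prefixes of play at once, which Section 6 will need. From now on let
$$K=\min\{T,k^2\},\qquad \Lambda=\ln(1+k^3T^2).$$

**Claim 1.** *The following hold for every matrix and every adversary.*

(a) *If $\beta=0$ and $\eta\le1/4$, the excess at horizon $T$ is at most $2+k\ln(2T^2)/\eta+6\eta K$.*

(b) *If $K\ge200k\Lambda$, $\beta=5\sqrt\Lambda$ and $\eta=\sqrt{k/K}$, then*
$$\mathbb E\max_{0\le t\le T}\sum_{s\le t}\bigl(L(x_s,y_s)-v\bigr)=O\bigl(\Lambda\sqrt{kK}\bigr).$$

The proof is in Appendix A.

**Proof of Theorem 1.** If $\ln T\le k$, then Claim 1(a) with $\eta=\frac14\sqrt{(\ln T)/k}$ gives excess $O(\sqrt{k^3\ln T})$.

To handle all horizons together, first run Tsallis-INF for $k^2\lceil\ln k\rceil$ rounds. Then run epochs $r=2,3,\dots$, where $T_r=k^{2^r}$. If $\ln T_r\le k$, epoch $r$ is a fresh run of the slack algorithm for $T_r$ rounds. Otherwise it consists of R-max and lasts forever.

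During the initial phase the excess is $O(\min\{T,\sqrt{kT}\})=O(\Phi(k,T))$. If $T$ falls in epoch $r$, then $\ln T_r\le2\ln T$. The bounds for the successive runs grow geometrically, so the total excess is $O(\min\{\sqrt{k^3\ln T},k^2\})$. This is $O(\Phi(k,T))$ because $T\ge k^2\lceil\ln k\rceil$. □

## 5. Lower bounds

**Theorem 2.**

(a) *For $T\ge k^3$, $\ \mathrm{Pun}(k,T)=\Omega(\min\{\sqrt{k^3\ln T},k^2\})$.*

(b) *For every $T$, $\ \mathrm{Pun}(k,T)=\Omega(\min\{T,\sqrt{kT},k^{3/2}\})$.*

*In particular, $\mathrm{Pun}(k,T)=\Theta(\Phi(k,T))$ whenever $T\le k^2$ or $T\ge k^3$.*

The usual bandit lower bound hides one row with a slightly better average. That alone is insufficient here, because the benchmark is the value of the game, and a row with a better average may be very bad in some columns. We supply additional rows that let the agent cancel such fluctuations.

We begin with a simple bound. Let one uniformly random row consist of zeros and all the others of ones. The value is $0$, and the agent has played the zero row by round $t$ with probability at most $t/k$. Hence
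$$\mathrm{Pun}(k,T)\ge\sum_{t\le\min\{T,k\}}(1-t/k)\ge\tfrac14\min\{T,k\}.\tag{1}$$
This proves the theorem when $T\le k$ or $k$ is bounded. We may therefore assume that $T\ge k$ and that $k$ is large.

Fix the agent's policy. We use random matrices with entries in $[-1,1]$, and rescaling them to $[0,1]$ halves the excess.

Let $h$ be a power of two. Let $H_0,\dots,H_{h-1}\in\{\pm1\}^h$ be the rows of a Hadamard matrix, with $H_0=\mathbf 1$. We call the vectors $\pm H_l$, for $l\ge1$, the *flattening rows*. Each has mean zero. The matrices below are padded to size $k\times k$ with copies of a flattening row and copies of a column.

**Lemma 1.** *If $\zeta\in\mathbb R^h$ has mean zero, then $-\zeta$ is a nonnegative combination of flattening rows of total weight at most $\|\zeta\|_2$.*

**Proof.** Write $\zeta=\sum_{l\ge1}c_lH_l$. By orthogonality, $\sum c_l^2=\|\zeta\|_2^2/h$. Hence $\sum|c_l|\le\|\zeta\|_2$. □

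For even $d$, let $Q_d$ be the uniform distribution on the vectors in $\{\pm1\}^h$ with sum $d$. An *$n$-sample* of a vector consists of $n$ independent uniform indices, together with the entries at those indices.

**Lemma 2.** *Let $|d|,|d'|\le h/8$ and $n\le h/4$. The Kullback–Leibler divergence between $n$-samples of vectors drawn from $Q_d$ and from $Q_{d'}$ is at most $3n(d-d')^2/h^2$.*

**Proof.** Condition on the indices. Suppose that $t<n$ distinct entries, with sum $a$, have been seen. Under $Q_d$ the next distinct entry is $+1$ with probability
$$p=\frac12+\frac{d-a}{2(h-t)}\in\Bigl[\frac14,\frac34\Bigr].$$
The same holds for the probability $p'$ under $Q_{d'}$, and $|p-p'|\le2|d-d'|/(3h)$. The divergence contributed by this entry is at most $(p-p')^2/(p'(1-p'))\le3(d-d')^2/h^2$. Now apply the chain rule. □

We use Lemma 2 as follows. When the adversary picks uniformly among $h$ columns, its choice is independent of the agent's row. We may therefore give each row its own sequence of independent uniform columns, and use the next element of that sequence whenever the row is played in such a round. Up to the $n$th such play of row $i$, these rounds depend on row $i$ only through an $n$-sample.

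**Proof of Theorem 2(a).** Take $k/8<h\le k/4$ and $n=h/4$. Let $d$ be the largest even integer not exceeding $\min\{h/8,\frac16\sqrt{h\ln T}\}$, and put $\Delta=d/h$. Since $T\ge k^3$,
$$Te^{-6d^2/h}\ge T^{5/6}\ge 8h^{5/2}.\tag{2}$$
It suffices to obtain excess $dh/8$.

The matrix has $h$ columns. Its rows are the flattening rows and $h$ independent *test rows*. Under the distribution $P_0$ every test row has law $Q_d$. Under $P_i$, test row $i$ has law $Q_{-d}$ instead. Let the adversary play uniformly, and let $E_i$ be the event that test row $i$ is played fewer than $n$ times in $T$ rounds.

Suppose first that $P_0(E_i)\le1/2$ for every $i$. The value is at most $0$, since the agent can mix $H_1$ and $-H_1$. Under $P_0$, each play of a test row pays $\Delta$ in expectation, and each play of a flattening row pays $0$. The excess is thus at least $\Delta hn/2=dh/8$.

Otherwise $P_0(E_i)>1/2$ for some $i$. By Lemma 2 and the data-processing inequality,
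$$\frac{3d^2}{h}\ge P_0(E_i)\ln\frac1{P_i(E_i)}-\ln2,\qquad\text{so}\qquad P_i(E_i)\ge\tfrac14e^{-6d^2/h}.$$
Under $P_i$, row $i$ equals $-\Delta\mathbf 1+\zeta$, where $\zeta$ has mean zero and $\|\zeta\|_2\le\sqrt h$. Mixing this row with flattening rows as in Lemma 1 gives
$$v\le-\frac{\Delta}{1+\sqrt h}\le-\frac{\Delta}{2\sqrt h}.$$

Under $P_i$, let the adversary play uniformly until row $i$ has been played $n$ times, and use its maximin strategy afterwards. This does not change the probability of $E_i$. Only row $i$ has negative mean, so the adversary's expected total payoff in the uniform phase is at least $-\Delta n$. On $E_i$ that phase lasts all $T$ rounds. By (2), the excess is at least
$$\frac{\Delta}{2\sqrt h}\,T\,P_i(E_i)-\Delta n\ge\Delta\Bigl(h^2-\frac h4\Bigr)\ge\frac{dh}8 .\qquad\square$$

At short horizons a single good row changes the value too little. We therefore plant many good rows, and add columns that force the agent to find a constant fraction of them.

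**Proof of Theorem 2(b).** Let $m$ be the power of two with $k/4<m\le k/2$. Let $h$ be a power of four with $2^{22}\le h\le2^{-23}m$. Put
$$\kappa=2^{-10},\quad g=m/h,\quad n=\kappa^2h/2,\quad M=\kappa gn,\quad T_h=\kappa hM=2^{-41}mh,\quad \Delta=h^{-1/2}.$$
We will obtain excess $\Delta T_h/4=\Omega(k\sqrt h)$ at horizon $T_h$. This suffices by monotonicity, because the largest admissible $h$ with $T_h\le T$ is $\Omega(\min\{T/k,k\})$.

*The matrix.* There are $h$ *ordinary* columns. The rows are the flattening rows and $m$ test rows, divided into $h$ groups of size $g$. In each group, independently, one uniformly chosen row is *good*. On the ordinary columns the test rows are independent, with law $Q_{-\sqrt h}$ for good rows and $Q_0$ for the others.

There are also *guard* columns $(l,\pm)$ for $1\le l<h$. In column $(l,\pm)$, every row of group $c$ has entry $-\Delta\pm H_l(c)/2$, and every flattening row has entry $-\Delta$.

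*The value.* On the ordinary columns, the average of the good rows is $-\Delta\mathbf 1+\zeta$, where $\zeta$ has mean zero. By independence, $\mathbb E\|\zeta\|_2^2\le1$. In every guard column this average is exactly $-\Delta$. Lemma 1 gives $v\le-\Delta/(1+\|\zeta\|_2)$, and Jensen's inequality gives $\mathbb Ev\le-\Delta/2$.

*The adversary.* The adversary computes $x_t$ from the history. If some guard column has nonnegative expected payoff against $x_t$, it plays the first such column. Otherwise it plays a uniform ordinary column, and we call the round ordinary. This rule makes no direct use of the random part of the matrix.

Let $q_t(c)$ be the mass that $x_t$ puts on group $c$. In an ordinary round, $|\langle H_l,q_t\rangle|<2\Delta$ for all $l\ge1$. Hence
$$\|q_t\|_2^2=\frac1h\sum_{l\ge0}\langle H_l,q_t\rangle^2\le\frac5h.\tag{3}$$

From now on we count only plays made in ordinary rounds. Let $Y$ be the number of plays of good rows. The adversary's expected total payoff is at least $-\Delta\,\mathbb EY$, so the excess is at least $\Delta(T_h/2-\mathbb EY)$. It remains to show that $\mathbb EY\le T_h/4$.

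*Few good rows are found.* Call a group *exposed* once it has been played $M$ times or its good row has been played $n$ times. At most $T_h/M=\kappa h$ groups are played $M$ times.

Fix a group. For a row $i$ in it, let $E_i$ be the event that $i$ occurs at least $n$ times among the first $M$ plays of the group. Let $P_0$ be the modified distribution in which this group has no good row. Then $\sum_iP_0(E_i)\le M/n=\kappa g$. By Lemma 2 and Pinsker's inequality,
$$P(E_i\mid i\text{ is good})\le P_0(E_i)+\sqrt{3n/(2h)}\le P_0(E_i)+\kappa .$$
Averaging over $i$ shows that $E_i$ holds for the good row with probability at most $2\kappa$. The expected number of groups ever exposed is therefore at most $3\kappa h$.

Plays in groups that are not yet exposed contribute at most $hn\le T_h/8$ to $Y$. By (3), the Cauchy–Schwarz inequality and Jensen's inequality, plays in groups already exposed contribute at most $T_h\sqrt{15\kappa}\le T_h/8$ in expectation. □

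## 6. Learning equilibrium

Let $\mathrm{Gain}(k,T)$ be the infimum of the numbers $\gamma$ for which some profile is a $(\gamma/T)$-learning equilibrium from time $T$.

**Theorem 3.**
$$\tfrac12\,\mathrm{Pun}(k,T)\le\mathrm{Gain}(k,T)=O\Bigl(\min\bigl\{T,\ \sqrt{kT}\ln(kT),\ k^{3/2}\ln(kT),\ k^2\bigr\}\Bigr).$$

Solving for $T$ in this theorem and in Theorem 2(b) gives the following.

**Corollary 1.** *Let $\varepsilon$ be smaller than a suitable absolute constant. The least $T$ for which an $\varepsilon$-learning equilibrium from time $T$ exists is*
$$\Omega\Bigl(\min\Bigl\{\frac k{\varepsilon^2},\frac{k^{3/2}}\varepsilon\Bigr\}\Bigr)\quad\text{and}\quad O\Bigl(\min\Bigl\{\frac{k\ln^2(k/\varepsilon)}{\varepsilon^2},\frac{k^{3/2}\ln(k/\varepsilon)}\varepsilon\Bigr\}\Bigr).$$

A cheap punishment does not by itself give the upper bound. The prescribed play must also be cheap, or a player will leave in order to avoid the cost of exploration. At every moment, the *remaining* play must give each player nearly its minimax value, which is unknown. The play must also be predictable, so that a departure can be detected.

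**Proof of Theorem 3.** For the lower bound, fix a profile and consider the games $u_2=L$, $u_1=1-L$. In these games player 1's policy is a punishment policy. For a suitable $L$, player 2 can deviate and obtain a total arbitrarily close to $Tv+\mathrm{Pun}(k,T)$, or more. Player 1 can deviate and obtain $T(1-v)$. The prescribed totals add up to $T$, so one of the players gains at least half the difference.

For the upper bound, we first recall the profile of [8]. The players visit all cells in a fixed order, and answer any departure from that order by R-max. They then play an agreed Nash equilibrium forever. Let $\bar u_p\ge v_p$ be the payoff of player $p$ in that equilibrium. Over $t$ rounds, obedience yields at least $t\bar u_p-k^2$, and any deviation yields at most $t\bar u_p+2k^2$. Together with the trivial bound $T$, this gives
$$\mathrm{Gain}(k,T)\le3K.\tag{4}$$

It remains to prove that $\mathrm{Gain}(k,T)=O(R)$, where $R=\Lambda\sqrt{kK}$. By (4) we may assume that $K\ge200k\Lambda$. Put $n=\lfloor T/4\rfloor$ and $r=2+\lceil3\log_2T\rceil$. Our assumption implies that $n\ge T/5$ and $r+3n\le T$.

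The players round every observed payoff down to a multiple of $1/T$. In Steps 1–3, $u_p$ and $v_p$ refer to the rounded game. We call $f_p=v_p-u_p$ the *deficit* of player $p$, so that $|f_p|\le1$.

*Step 1: a path with good prefixes.* We convert measures on cells into sequences of cells by means of a *buffer*. This is a nonnegative measure on cells with known payoffs, initially zero. To feed it a measure of mass at most $1$, add that measure to it. If its mass is now at least $3$, replace it by a measure on at most three of its cells with the same mass and the same two total payoffs. This is possible by Carathéodory's theorem. Then output a cell of mass at least $1$, and remove one unit of mass from that cell.

After each feeding the buffer has mass less than $3$. Hence, for $f\in\{1,f_1,f_2\}$, the total of $f$ over the outputs differs from its total over the inputs by less than $3$.

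Assume for now that the players share a random seed. They simulate $n$ rounds of play between two copies of the algorithm of Claim 1(b). One copy chooses rows and uses the matrix $1-u_1$, whose value is $1-v_1$. The other chooses columns and uses the transpose of $1-u_2$, whose value is $1-v_2$.

In simulated round $t$, the players feed the buffer the restriction of $x_t\otimes y_t$ to the cells already seen in the simulation. They play the buffer's output, if there is one. They then draw $(i_t,j_t)$ from $x_t\otimes y_t$, and play this cell only if it is new. In either case its payoffs are now known, so the simulation can continue.

Let $\mu_t$ be the measure fed in round $t$, plus a unit mass on $(i_t,j_t)$ if that cell is new. For $|f|\le1$, the quantities
$$\mu_t(f)-(x_t\otimes y_t)(f)=\xi_tf(i_t,j_t)-\mathbb E\bigl[\xi_tf(i_t,j_t)\mid\text{past}\bigr]$$
are martingale differences of total variance at most $K$. By Doob's inequality, the expected maximum absolute value of their partial sums is at most $2\sqrt K$.

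Taking $f=1$, the number of cells played falls short of $n$ by at most $2\sqrt K+3$ in expectation. Truncate the sequence of played cells, or pad it with a fixed cell, to obtain a path $a_1,\dots,a_n$. Define
$$D=\max_{p}\ \max_{0\le s\le n}\ \sum_{t\le s}f_p(a_t)\in[0,T].$$
At most two cells are played in each simulated round. Taking $f=f_1,f_2$ and applying Claim 1(b) to both copies, we obtain $\mathbb ED=O(R)$.

*Step 2: generating the seed.* There are at most $(T+1)^{2k^2}$ rounded games. Draw $k^r\ge k^2T^3$ independent seeds. For a fixed game, Hoeffding's inequality shows that the average of $D$ over these seeds exceeds $\mathbb ED+1$ with probability at most $e^{-2k^2T}$. By a union bound, there is a table of $k^r$ seeds over which the average of $D$ is $O(R)$ in every game. Fix such a table.

In the first $r$ rounds both players choose their actions uniformly. The $r$ sums of their actions modulo $k$ select a seed from the table. The selection is uniform even if one player deviates.

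*Step 3: making the suffixes good.* Let $s_p\in\{0,\dots,n\}$ maximize
$$\sum_{t\le s}u_p(a_t)-\frac sn\sum_{t\le n}u_p(a_t).$$
The players can compute $s_p$ without knowing $v_p$. After $a_1,\dots,a_n$, they play the two reversed prefixes
$$a_{s_1},\dots,a_1,\qquad a_{s_2},\dots,a_1 .$$
They then enter a final phase, in which they repeatedly feed the empirical distribution of $a_1,\dots,a_n$ to a fresh buffer and play its outputs.

Fix $p$ and write $S(s)=-\sum_{t\le s}f_p(a_t)\ge-D$. The index $s_p$ also maximizes $S(s)-(s/n)S(n)$. Hence, for every $s$,
$$S(n)-S(s)+S(s_p)\ge\Bigl(1-\frac{s-s_p}n\Bigr)S(n)\ge-2D .$$
Thus any suffix of $a_1,\dots,a_n$, taken together with the prefix of length $s_p$, has deficit at most $2D$. Any suffix of a reversed prefix consists of the cells of a prefix, so it has deficit at most $D$. Any $l$ consecutive rounds of the final phase have deficit at most $lD/n+6$.

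The reversed prefixes end by round $T$. Consequently, any interval of rounds that starts after round $r$ and ends at a time $t\ge T$ has deficit at most $3D+tD/n+6$. Undoing the rounding adds at most $t/T$. In the true game, the deficit of such an interval is therefore at most
$$(8D+7)\,t/T.\tag{5}$$

*Step 4: deviations.* After round $r$, the prescribed cell is always determined by the history. If a player departs from it, the other player switches forever to the policy of Theorem 1.

Fix a horizon $t\ge T$. A deviator gains at most $r$ in the first $r$ rounds, and cannot affect the distribution of the seed. Condition on the seed and on the round in which it first leaves the path. From that round on, its expected total exceeds its minimax level by at most $1+O(\Phi(k,t))$. By (5), obedience would have fallen short of that level by at most $(8D+7)t/T$.

The function $\Phi(k,t)/t$ is nonincreasing in $t$, and $\Phi(k,T)\le R$. Averaging over the seed, the total gain is $O(Rt/T)$, as required. □

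## 7. The Nash benchmark

We now add the second efficiency requirement of ELE.

**Theorem 4.** *For $\varepsilon<1/8$, the least $T$ for which an $\varepsilon$-ELE from time $T$ exists is $\Theta(k^2/\varepsilon)$.*

**Proof.** The estimates preceding (4) show that the profile of [8] is an $\varepsilon$-ELE from time $\lceil3k^2/\varepsilon\rceil$.

For the lower bound, let $0<\delta<\min\{1/k,\varepsilon\}$. Start with the game
$$u_1(i,j)=\delta\,\mathbf 1\{i=j\},\qquad u_2(i,j)=\delta\,\mathbf 1\{i\ne j\},$$
and raise the payoffs of one uniformly random cell $(i^*,j^*)$ to $(1,1)$.

We claim that this cell is the only Nash equilibrium. Let $(x,y)$ be an equilibrium. If $x_{i^*}>\delta$, then $j^*$ is the unique best response to $x$, and $i^*$ is the unique best response to $j^*$. The case $y_{j^*}>\delta$ is symmetric.

Suppose then that $x_{i^*},y_{j^*}\le\delta$, and choose $i$ with $x_i\ge1/k$. Then $i\ne i^*$. Since row $i$ is a best response, $y_i=\max_jy_j\ge1/k$, and so $i\ne j^*$. Since column $i$ is a best response, $x_i=\min_jx_j\le\delta$. This is a contradiction.

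Until the special cell is played, the history is that of the unmodified game. Hence it has been played by round $t$ with probability at most $t/k^2$. Summing as in (1), the expected total of player 1 over $T$ rounds is at most $T-\frac14\min\{T,k^2\}+\delta T$. An $\varepsilon$-ELE must give it at least $(1-\varepsilon)T$. Thus $\min\{T,k^2\}\le8\varepsilon T$, which forces $T\ge k^2/(8\varepsilon)$. □

Early deterrence is compatible with reaching the Nash payoffs later. Let $T$ be the upper bound in Corollary 1. Use the profile constructed in Section 6, and if nobody has left the path by time $t_0=\max\{T,\lceil k^2/\varepsilon\rceil\}$, switch to the profile of [8]. The switch adds $O(k^2)$ to the bound on the total gain, and only at horizons beyond $t_0$. The resulting profile is an $O(\varepsilon)$-learning equilibrium from time $T$, and an $O(\varepsilon)$-ELE from time $\lceil t_0/\varepsilon\rceil$.

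## 8. Discussion

The three nontrivial terms of $\Phi$ have different sources. Up to time $k^2$, a fixed matrix can imitate the noise of a bandit problem. From time $k^3$ on, the agent in our lower bound must reject about $k$ rows, each with error probability polynomially small in $T$. It must examine a constant fraction of each row, and pays about $\sqrt{(\ln T)/k}$ for each examination. At exponential horizons this price becomes a constant, and the guarantee of R-max is optimal.

### 8.1. Related work

The closest work is [8], which supplies the model, the use of a learning algorithm as a threat, and the profile behind (4) and the upper bound of Theorem 4. Its analysis seeks a high-probability polynomial bound, and gives a horizon of order $k^8/\varepsilon^4$. Later work considers robust learning equilibria [2] and the incentive to deviate from fictitious play and regret matching [6]. We know of no earlier determination of the optimal time.

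Our excess is called *Nash regret* in the learning literature, where it is usually studied with noisy payoffs. O'Donoghue, Lattimore and Osband [16] obtain $\tilde O(k\sqrt T)$ by optimism. Polylogarithmic bounds whose constants depend on the matrix were obtained by Maiti, Jamieson and Ratliff [14] for $2\times2$ games with bandit feedback, and by Zhang [17] in general. Ito et al. [11] treat the weaker benchmark of the pure maximin value. For the noiseless model of [8], the best previous worst-case bound we know of is the $O(\min\{T,\sqrt{kT},k^2\})$ of Section 3. Theorem 4 is related to the quadratic query lower bound for finding an exact equilibrium [9], although an ELE need only match the payoffs of one.

Several of our tools are borrowed. Barrier regularization for bandit problems comes from [1], and its use for bounds that scale with the observed losses from [10]. Optimistic corrections for high-probability bounds appear in [4], and high-probability bounds for the logarithmic barrier in [13]. The changes of measure in Section 5 follow [4,12]. Step 2 of Section 6 combines Newman's reduction of shared randomness [15] with a jointly controlled lottery [5]. The ingredients that we believe to be new are the slack credit with its barrier, the flattening rows and guard columns, and the replay of prefixes.

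### 8.2. Remaining gaps

For $k^2<T<k^3$, our bounds on $\mathrm{Pun}$ differ by a factor $O(\sqrt{\ln k})$. Our bounds on $\mathrm{Gain}$ differ by a factor $O(\ln(kT))$ in general, and by $O(\sqrt{\ln T})$ for $T\ge k^3$.

The punishment policy is explicit and needs no knowledge of the horizon. The profile of Section 6 works for all $t\ge T$, but it depends on $T$, and its table of seeds comes from an existence argument. We do not know whether a single explicit profile attains the bound of Theorem 3 at every horizon.

## Appendix A. Analysis of the slack algorithm

We prove Claim 1. In both of its parts, $\eta(2+\beta)\le1/2$. Put
$$\nu_t=\sum_{i\in I_{t,j_t}}x_{t,i},\qquad q_t=x_{t,i_t}\Bigl(\sqrt{V_{t,i_t}}-\sqrt{V_{t-1,i_t}}\Bigr).$$
Given the past and $j_t$, the probability of a new cell is $\nu_t$. Therefore
$$\sum_t\xi_t\le K,\qquad \mathbb E\sum_t\nu_t\le K,\qquad 0\le b_t(z_t)\le\nu_t.\tag{6}$$
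Next, $q_t=0$ unless $\xi_t=1$, and
$$q_t^2\le\frac{V_{t,i_t}-V_{t-1,i_t}}{V_{t,i_t}}\le\min\Bigl\{1,\ \ln\frac{V_{t,i_t}}{V_{t-1,i_t}}\Bigr\}.$$
Each row has $k$ cells and $x_{t,i}\ge1/(kT)$, so $V_{T,i}\le e^\Lambda$. Summing, and then applying the Cauchy–Schwarz inequality, we get
$$\sum_tq_t^2\le k\Lambda,\qquad\sum_tq_t\le\sqrt{kK\Lambda}.\tag{7}$$

**Lemma A.1.** *For every $t\le T$ and $z=(x,w)\in Z$,*
$$\sum_{s\le t}\bigl(w_s+\ell_s(z_s)\bigr)\le tw+\sum_{s\le t}\ell_s(z)+\frac{\psi_t(z)-\min_Z\psi_1}{\eta}+3\eta\sum_{s\le t}\bigl(\xi_s+\nu_s+\beta^2q_s^2\bigr).$$

**Proof.** Let $G_0=\psi_1/\eta$ and $G_s=F_s+\ell_s$. The entries of $L$ are nonnegative, so slacks can only decrease as entries are revealed. Thus $\psi_s$ is nondecreasing in $s$, and
$$F_s(z_s)\ge w_s+\min_ZG_{s-1}.\tag{8}$$

Fix $s$ and a point $z\in Z$ with $\psi_s(z)<\infty$. Let $r_1,\dots,r_{2k}$ be the ratios $x_i/x_{s,i}$ and $\sigma_{s,j}(z)/\sigma_{s,j}(z_s)$. First-order optimality of $z_s$ gives
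$$F_s(z)-F_s(z_s)\ge\frac1\eta\sum_a(r_a-1-\ln r_a).$$

Whichever function was chosen as $b_s$, it is a nonnegative combination of these ratios with total weight $b_s(z_s)$. Hence $\ell_s(z)=\sum_a\alpha_ar_a$, where $\alpha$ does not depend on $z$ and
$$\|\alpha\|_1\le\xi_s+\nu_s+\beta q_s\le\frac1{2\eta}.$$
For $|c|\le1/2$ and $r>0$ we have
$$c(r-1)+r-1-\ln r\ge\ln(1+c)-c\ge-c^2 .$$
Applying this with $c=\eta\alpha_a$ for each $a$ gives
$$\min_ZG_s\ge F_s(z_s)+\ell_s(z_s)-\eta\|\alpha\|_2^2 .$$
Finally, $\|\alpha\|_2^2\le3(\xi_s+\nu_s+\beta^2q_s^2)$. Combine this with (8), sum over $s\le t$, and use $\min_ZG_t\le G_t(z)$. □

Let $x^\circ$ be a minimax strategy for $L$. We compare the algorithm with the promise $z^*=(x^*,w^*)\in Z$ given by
$$x_i^*=\Bigl(1-\frac1T\Bigr)x_i^\circ+\frac1{kT},\qquad w^*=v+\frac2T .$$
Since $L(x^*,j)\le v+1/T$ for every $j$,
$$\sigma_{t,j}(z^*)\ge\frac1T+\sum_{i\in I_{t,j}}x_i^*L_{ij}.$$
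This has two consequences. First, $\psi_t(z^*)\le k\ln(kT)+k\ln T$. Since $\min_Z\psi_1\ge k\ln k-k\ln2$, the difference between the two is at most $k\ln(2T^2)$.

Second, $b_t(z^*)\ge\sum_{i\in I_{t,j_t}}x_i^*L_{ij_t}$ for either choice of $b_t$. Therefore $\sum_{s\le t}g_s(z^*)\le\sum_ix_i^*M_{t,i}$, where
$$M_{t,i}=\sum_{s\le t}\mathbf 1\{i\in I_{s,j_s}\}\,L_{ij_s}\Bigl(\frac{\mathbf 1\{i_s=i\}}{x_{s,i}}-1\Bigr).$$
This is a martingale in $t$, because $i_s$ and $j_s$ are independent given the past.

We now relate the charges to actual payoffs. Let $\mathbb E_s$ denote expectation given the history before round $s$. We have
$$L(x_s,j_s)=w_s-\sigma_{s,j_s}(z_s)+\sum_{i\in I_{s,j_s}}x_{s,i}L_{ij_s},$$
and $\sigma_{s,j_s}(z_s)\ge b_s(z_s)$. It follows that $L(x_s,y_s)\le w_s+\mathbb E_sg_s(z_s)$. Define the martingale
$$W_t=\sum_{s\le t}\bigl(\mathbb E_sg_s(z_s)-g_s(z_s)\bigr).$$
Since $\ell_s(z_s)=g_s(z_s)-\beta q_s$, Lemma A.1 at $z^*$ gives, for every $t\le T$,
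$$\begin{aligned}\sum_{s\le t}\bigl(L(x_s,y_s)-v\bigr)\le{}&2+\frac{k\ln(2T^2)}\eta+3\eta\sum_{s\le T}\bigl(\xi_s+\nu_s+\beta^2q_s^2\bigr)+\beta\Bigl(1+\sum_{s\le T}q_s\Bigr)\\&+W_t+\sum_ix_i^*\Bigl(M_{t,i}-\beta\sqrt{V_{t,i}}\Bigr).\end{aligned}\tag{9}$$
Setting $\beta=0$, taking expectations and using (6) proves Claim 1(a). For part (b) we must control the last sum.

**Lemma A.2.** *With probability at least $1-1/T$, we have $M_{t,i}\le5\sqrt{\Lambda V_{t,i}}$ for all $i$ and all $t\le T$.*

**Proof.** Fix $i$ and $\theta>0$. Condition on the past and on $j_s$, and put
$$c=\mathbf 1\{i\in I_{s,j_s}\}L_{ij_s},\qquad a=\theta c/x_{s,i}.$$
Since $e^{a-a^2}\le1+a$ for $a\ge0$, the conditional expectation of $\exp\bigl(\mathbf 1\{i_s=i\}(a-a^2)-\theta c\bigr)$ is at most $(1+\theta c)e^{-\theta c}\le1$. Also $\mathbf 1\{i_s=i\}a^2\le\theta^2(V_{s,i}-V_{s-1,i})$. Hence $\exp(\theta M_{t,i}-\theta^2V_{t,i})$ is a nonnegative supermartingale that starts below $1$.

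By the maximal inequality, except with probability $e^{-2\Lambda}$,
$$M_{t,i}\le\theta V_{t,i}+2\Lambda/\theta\quad\text{for all }t .$$
Apply this to every $i$ and to $\theta=2^{-l}\sqrt{2\Lambda}$ for all integers $0\le l\le\Lambda$. The total probability of failure is at most $k(\Lambda+1)e^{-2\Lambda}\le1/T$.

Since $1\le V_{t,i}\le e^\Lambda$, one of these $l$ satisfies $2^l\le\sqrt{V_{t,i}}<2^{l+1}$. For that $l$ the bound is at most $3\sqrt{2\Lambda V_{t,i}}\le5\sqrt{\Lambda V_{t,i}}$. □

On the event of Lemma A.2, the last sum in (9) is nonpositive for all $t$. The left side of (9) never exceeds $T$, so the complementary event contributes at most $1$ to its expected maximum. Moreover, $g_s(z_s)^2\le\xi_s+\nu_s$, so (6) and Doob's inequality give $\mathbb E\max_t|W_t|\le2\sqrt{2K}$.

By (6) and (7), the expected maximum in Claim 1(b) is therefore at most
$$3+\frac{k\Lambda}\eta+6\eta K+3\eta\beta^2k\Lambda+\beta\bigl(1+\sqrt{kK\Lambda}\bigr)+2\sqrt{2K}.$$
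With $\eta=\sqrt{k/K}$, $\beta=5\sqrt\Lambda$ and $k\Lambda\le K$, every term is $O(\Lambda\sqrt{kK})$. □
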